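\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent Proof. }{\hfill$\Box$\par\medskip}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\osc}[1]{\|#1\|_{\varnothing}}

\begin{document}
\title{Sharp Criteria for Quasi-Isometry of Send-on-Delta Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
\noindent
We determine when send-on-delta (SOD) sampling of continuous signals on a compact interval preserves large distances. For event metrics induced by a semi-norm, SOD is a quasi-isometry as soon as it is a coarse embedding, and one strict inequality at one value of Weyl's discrepancy certifies both properties. This strengthens Moser's characterization and corrects its necessity part. We then drop homogeneity. For translation invariant event metrics that are also invariant under reparametrization of time and bounded on alternating sequences, it is enough to examine $r$ up events followed by $r$ down events. Linear growth of their length is equivalent to quasi-isometry, and any growth that is not $O(\log r)$ forces a coarse embedding. A construction shows that the logarithm is optimal.

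\section{Introduction}
How much must be known about a distance between event sequences before it can be trusted to reflect the distance between the sampled signals? The answer depends on the structure of the distance: a) for a semi-norm, one scale is enough; b) without homogeneity no single scale is enough, but under invariance with respect to time reparametrization one family of test sequences is.

SOD emits an up or down event whenever the signal has moved by one threshold. It is a quasi-isometry when event sequences are compared by Weyl's discrepancy $\|.\|_D$, see \cite{MN14,Mo17}. Moser \cite[Corollary 6.1]{Mo18} characterizes the semi-norms $N$ with this property by three conditions:
\begin{itemize}
\item[(M1)] $N$ is bounded on sequences of alternating signs.
\item[(M2)] On sequences of up events, $N$ is at least a fixed positive multiple of the number of events.
\item[(M3)] $N(\eta')\le\rho(N(\eta))$ whenever $\eta'$ arises from $\eta$ by restriction to an interval and repeated cancellation of neighbouring opposite events.
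\end{itemize}
There $\rho$ is affine for quasi-isometry and non-decreasing for coarse embedding. Later work proves quasi-isometry bounds for integrate-and-fire models in the Alexiewicz norm \cite{ML24,MWL25}, and \cite{MWL25} refers to the earlier papers for the uniqueness of the metric.

Let $\Omega$ be the supremum in (M1), and let $m(r)$ be the infimum of $N$ over event sequences of discrepancy $r$. Our main result, Theorem~\ref{th:main}, states that for every semi-norm
\[
\begin{array}{rcl}
\mbox{SOD is a quasi-isometry}&\Longleftrightarrow&\mbox{SOD is a coarse embedding}\\
&\Longleftrightarrow&\Omega<\infty\mbox{ and } m(r)>\Omega\mbox{ for some }r .
\end{array}
\]
Thus the two cases of \cite{Mo18} coincide, and (M2) and (M3) are replaced by one inequality. Condition (M2) is in fact not necessary. The result rests on the estimate $|m(r)-\kappa r|\le\Omega-\kappa$, where $\kappa$ is the optimal lower quasi-isometry constant and events lie in the open observation interval. Both sides of this estimate are attained.

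For translation invariant distances that are not homogeneous these equivalences fail. If such a distance satisfies (M1) and is invariant under reparametrization of time, we find a logarithmic threshold instead. When SOD is not a coarse embedding, every sequence with equally many up and down events has length at most logarithmic in its discrepancy (Theorem~\ref{th:log}). This order cannot be lowered (Theorem~\ref{th:sharp}).

Section~\ref{s:mot} discusses the approach and its sources, and Section~\ref{s:not} fixes notation. Section~\ref{s:profile} analyzes $m(r)$. Section~\ref{s:inv} treats invariant distances, with one construction deferred to Appendix A. Section~\ref{s:iso} derives the characterizations of SOD, including one for arbitrary semi-norms on the input space.

\section{Motivation}
\label{s:mot}
There are three reasons to go beyond (M1)--(M3). First, (M3) ranges over all sequences, all intervals and all scales, so it is hardly easier to check than the conclusion. Second, SOD only produces integer multiples of the threshold, so homogeneity with respect to real scalars is an extra assumption. Third, the uniform norm on the input space is fixed in advance, whereas a claim that the discrepancy is canonical should also account for that choice.

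Several of our tools are known. Lemma~\ref{l:chain} is a version of \cite[Proposition 5.1]{Mo18}. The same decomposition identifies the metric of Kalton's interlacing graphs with the summing norm, see \cite{BLMS}. The limit in Proposition~\ref{p:limit} follows Fekete's subadditivity argument and Hyers' treatment of approximately additive maps \cite{Hy41}.

Invariance under time reparametrization is natural because SOD commutes with it. The closest work here is that of Frosini and Landi \cite{FL09}. They show that a reparametrization invariant norm of a compactly supported $C^1$ function is at least its uniform norm times the norm of a single bump. Proposition~\ref{p:linear} is a discrete counterpart of their bound. The logarithmic threshold concerns distances without homogeneity, which lie outside their setting. Lemma~\ref{l:shift} is a displacement argument of the kind used for conjugation invariant norms \cite{BIP08}, and the nested zigzags of Appendix A are inspired by the crooked chains of the pseudo-arc \cite{Bi48}.

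\section{Mathematical Notation and Prerequisites}
\label{s:not}
Fix $T>0$ and let $\cF=\{f\in\mathcal C[0,T]\mid f(0)=0\}$. For a bounded function $g$ put $\osc{g}=\sup g-\inf g$. If $g(0)=0$, then $\|g\|_\infty\le\osc g\le2\|g\|_\infty$. Unless stated otherwise, $\cF$ carries the norm $\osc{.}$. Using $\|.\|_\infty$ instead only changes constants.

\subsection{Distances between Event Sequences}
Let $V$ be the space of finitely supported real functions on $(0,T)$, and let $G\subset V$ be the subgroup of integer valued functions. The set $\cE\subset G$ of {\it event sequences} consists of the functions with values in $\{-1,0,1\}$. For $x\in V$ and $t\in[0,T]$ put
\[
S_x(t)=\sum_{s\le t}x(s),\qquad \|x\|_D=\osc{S_x},\qquad \|x\|_A=\|S_x\|_\infty .
\]
These are the discrepancy norm and the Alexiewicz norm. An event sequence $\eta$ is {\it alternating} if $\|\eta\|_D=1$, and {\it balanced} if $S_\eta(T)=0$.

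A {\it length} is a map $N:G\to[0,\infty)$ with $N(0)=0$, $N(-x)=N(x)$ and $N(x+y)\le N(x)+N(y)$. The formula $d(x,y)=N(x-y)$ gives precisely the translation invariant semi-metrics on $G$, and we equip $\cE$ with $d$. We call $N$ a {\it semi-norm} if it is the restriction of a semi-norm on $V$, which is the setting of \cite{Mo18}. For integers $r\ge0$ define
\[
\Omega=\sup\{N(\eta)\mid\eta\mbox{ alternating}\},\qquad
m(r)=\inf\{N(\eta)\mid \eta\in\cE,\ \|\eta\|_D=r\}.
\]

A map $\Psi$ between semi-metric spaces $X$ and $Y$ is a {\it coarse embedding} if
\[
\rho_1(d_X(f,g))\le d_Y(\Psi f,\Psi g)\le\rho_2(d_X(f,g))
\]
for non-decreasing functions $\rho_i:[0,\infty)\to[0,\infty)$ with $\rho_1(s)\to\infty$ as $s\to\infty$. A surjective map is a {\it quasi-isometry} if one can take $\rho_1(s)=\max\{0,s/A-B\}$ and $\rho_2(s)=As+B$ with constants $A\ge1$, $B\ge0$.

\subsection{Send-on-Delta Sampling}
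For $f\in\cF$ let $t_0=0$ and $t_{k+1}=\inf\{t>t_k\mid |f(t)-f(t_k)|\ge1\}$. By uniform continuity the recursion stops after finitely many steps. The sequence $\Phi f\in\cE$ has the value $f(t_k)-f(t_{k-1})$ at each $t_k\in(0,T)$. A general threshold reduces to this case, since $\Phi_\vartheta f=\vartheta\,\Phi(f/\vartheta)$.

We do not record an event at the closing instant $T$. Recording it would change distances by at most twice the length of that event. The convention therefore has no influence on whether $\Phi$ is a quasi-isometry or a coarse embedding. It does matter for the exact constants.

By construction $\Phi(-f)=-\Phi f$ and
\begin{equation}
\label{eq:err}
\|f-S_{\Phi f}\|_\infty\le1,\qquad \osc{f-S_{\Phi f}}\le2 .
\end{equation}
For $\eta\in\cE$ let $f_\eta$ interpolate $S_\eta$ linearly between $0$ and the successive event times, and let it be constant after the last one. Then
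\begin{equation}
\label{eq:onto}
\Phi f_\eta=\eta,\qquad \osc{f_\eta}=\|\eta\|_D .
\end{equation}
In particular $\Phi$ is surjective.

\section{The Profile of an Event Metric}
\label{s:profile}
In this section $N$ is a length with $\Omega<\infty$.

\subsection{The Small Threshold Limit}
\begin{lemma}
\label{l:chain}
We have $N(x)\le\Omega\|x\|_D$ for all $x\in G$. If $N$ is a semi-norm, this holds for all $x\in V$.
\end{lemma}
\begin{proof}
Let $v_0<\dots<v_n$ be the values of $S_x$. For $1\le j\le n$, the jumps of the indicator function of $\{S_x\ge v_j\}$ form an alternating sequence $\eta_j$, and $x=\sum_j(v_j-v_{j-1})\eta_j$. The coefficients are positive and sum to $\|x\|_D$. They are integers if $x\in G$. The triangle inequality gives both claims.
\end{proof}

\begin{proposition}
\label{p:limit}
The limit $p(f)=\lim_{\lambda\to\infty}N(\Phi(\lambda f))/\lambda$ exists for every $f\in\cF$. It defines a semi-norm with $p(f)\le\Omega\osc f$, and for all $x\in G$,
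\begin{equation}
\label{eq:one}
p(f)\le N(x)+\Omega\osc{f-S_x}.
\end{equation}
If $N$ is a semi-norm, then
\begin{equation}
\label{eq:two}
|N(x)-p(f)|\le\Omega\osc{f-S_x}.
\end{equation}
\end{proposition}
\begin{proof}
At first let $p$ denote the upper limit, so that $p(\mu f)=\mu p(f)$ for $\mu>0$. With $k=\lfloor\lambda\rfloor$, (\ref{eq:err}) gives
\[
\|\Phi(\lambda f)-kx\|_D\le2+\osc f+k\osc{f-S_x}.
\]
Apply Lemma~\ref{l:chain} and $N(kx)\le kN(x)$, divide by $\lambda$, and let $\lambda\to\infty$. This proves (\ref{eq:one}), and $x=0$ gives $p(f)\le\Omega\osc f$.

Applied to $\mu f$ and $x=\Phi(\mu f)$, inequality (\ref{eq:one}) yields $\mu p(f)\le N(\Phi(\mu f))+2\Omega$. Hence the lower limit is at least $p(f)$, and the limit exists. Symmetry of $p$ is clear. By (\ref{eq:err}),
\begin{equation}
\label{eq:add}
\|\Phi(f+g)-\Phi f-\Phi g\|_D\le6 .
\end{equation}
Applying this to $\lambda f$ and $\lambda g$ and using Lemma~\ref{l:chain} shows that $p$ is subadditive.

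If $N$ is a semi-norm, then also
\[
\lambda N(x)=N(\lambda x)\le N(\Phi(\lambda f))+\Omega\,(2+\lambda\osc{f-S_x}),
\]
which gives the other half of (\ref{eq:two}).
\end{proof}

We put
\[
\kappa=\inf\{p(f)\mid f\in\cF,\ \osc f=1\}\in[0,\Omega].
\]
Since $p$ is continuous, the infimum may be restricted to piecewise linear $f$.

\subsection{A Sharp Estimate}
To obtain exact constants we need approximations that are closer than (\ref{eq:err}).

\begin{lemma}
\label{l:approx}
Let $r\ge1$ be an integer.
\begin{itemize}
\item[a)] If $\eta\in\cE$ and $\|\eta\|_D=r$, there is $f\in\cF$ with $\osc f=r+1$ and $\osc{f-S_\eta}\le1$.
\item[b)] If $f\in\cF$ is piecewise linear and $r-1<\osc f<r$, there is $\eta\in\cE$ with $\|\eta\|_D=r$ and $\osc{f-S_\eta}\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
a) The event times cut $[0,T]$ into intervals of positive length on which $S_\eta$ is constant. Put $f(0)=0$, $f(T)=S_\eta(T)$, and $f(t)=S_\eta(t)-\eta(t)/2$ at each event time. At the midpoint of one interval on which $S_\eta$ is maximal put $f=\max S_\eta+1/2$. At the midpoint of one on which it is minimal put $f=\min S_\eta-1/2$. Linear interpolation gives $\|f-S_\eta\|_\infty\le1/2$ and $\osc f=r+1$.

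b) The set of $u\in(0,1)$ for which $(\min f+u,\max f+u)$ contains $r$ integers has measure $\osc f-(r-1)>0$. Choose such a $u$ so that $f+u$ is not an integer at any node of $f$, including $0$ and $T$. Then $\lfloor f+u\rfloor$ starts at $0$ and has finitely many jumps, all of size one and all in $(0,T)$. Its right-continuous version is $S_\eta$ for some $\eta\in\cE$. We have $\|\eta\|_D=r$ and $0\le f+u-S_\eta\le1$.
\end{proof}

\begin{theorem}
\label{th:profile}
Let $N$ be a length with $\Omega<\infty$. Then $m(r)\ge\kappa r-(\Omega-\kappa)$ for all $r\ge1$, and $m(r)/r\to\kappa$. If $N$ is a semi-norm, then
\begin{equation}
\label{eq:profile}
|m(r)-\kappa r|\le\Omega-\kappa\qquad\mbox{for all }r\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
If $\|\eta\|_D=r$, then Lemma~\ref{l:approx}\,a) and (\ref{eq:one}) give $N(\eta)\ge\kappa(r+1)-\Omega$. This is the lower bound.

Now let $g\in\cF$ be piecewise linear with $\osc g=1$, and let $r-1<\lambda<r$. Apply Lemma~\ref{l:approx}\,b) to $\lambda g$. The resulting $\eta$ satisfies $\|\eta-\Phi(\lambda g)\|_D\le3$, so $m(r)\le N(\Phi(\lambda g))+3\Omega$. Hence $\limsup m(r)/r\le p(g)$, and the infimum over $g$ gives $m(r)/r\to\kappa$.

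If $N$ is a semi-norm, (\ref{eq:two}) gives $m(r)\le N(\eta)\le\lambda p(g)+\Omega$. Letting $\lambda\downarrow r-1$ and taking the infimum over $g$, we obtain $m(r)\le\kappa(r-1)+\Omega$.
\end{proof}

So the profile $m$ of a semi-norm either never exceeds $\Omega$ or grows linearly.

\subsection{Examples}
\label{ss:ex}
\subsubsection{Equality in the Upper Bound}
Given $0\le a\le c$, let $N(x)=a\|x\|_D+(c-a)\max_t|x(t)|$. Then $\kappa=a$, $\Omega=c$, and $m(r)=\kappa r+(\Omega-\kappa)$ for all $r\ge1$.

\subsubsection{Equality in the Lower Bound}
\label{ss:weights}
Let $\omega:(0,T)\to[0,1]$ equal $1$ outside a finite set $H$. Put $\gamma=\sum_{t\in H}(1-\omega(t))$ and $N(x)=\|\omega x\|_D$. On $\cE$ we have $|N(\eta)-\|\eta\|_D|\le\gamma$, so $\kappa=1$ and $\Omega\le1+\gamma$. For $r\ge\max\{1,\#H\}$, a sequence of $r$ up events covering $H$ has length $r-\gamma$. Together with Theorem~\ref{th:profile} this forces $\Omega=1+\gamma$ and $m(r)=\kappa r-(\Omega-\kappa)$. After scaling, every pair $0<\kappa\le\Omega$ occurs.

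If $\omega(t)=0$ for some $t$, the single up event at $t$ has length zero, so (M2) fails although $\kappa=1$.

\subsubsection{The van Rossum Metric}
Here $N(x)$ is the $L^2[0,T]$ norm of $t\mapsto\sum_{s\le t}x(s)e^{-\alpha(t-s)}$, with $\alpha\ge0$. Move $r$ up events followed by $r$ down events towards a common instant. By dominated convergence their length tends to zero. Hence $m(r)=0$ for all $r$.

\section{Characterization of Reparametrization Invariant Metrics}
\label{s:inv}
The {\it word} of $x\in G$ is the list of its non-zero values in temporal order. We call $N$ {\it invariant} if $N(x)$ depends only on the word of $x$. Equivalently, $N(x\circ\varphi)=N(x)$ for every increasing homeomorphism $\varphi$ of $[0,T]$. Both $\|.\|_D$ and $\|.\|_A$ are invariant. For a word $P$, we write $-P$ for the word with all signs changed.

A {\it peak} $\pi_r$ consists of $r$ up events followed by $r$ down events. For invariant $N$ put $b(r)=N(\pi_r)$, so that $m(r)\le b(r)$.

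\begin{lemma}
\label{l:shift}
Let $N$ be an invariant length, let $\eta\in\cE$ have the word $QP_1\cdots P_nQ'$, and let $\varepsilon_i\in\{-1,1\}$. Then every sequence $y$ with the word
\[
(\varepsilon_1P_1)(-\varepsilon_1P_1)\cdots(\varepsilon_nP_n)(-\varepsilon_nP_n)
\]
satisfies $N(y)\le2N(\eta)$.
\end{lemma}
\begin{proof}
The $i$-th pair consists of one copy of $P_i$ and one of $-P_i$. Let $\eta'$ collect the copies of the $P_i$, and let $\eta''$ collect the copies of the $-P_i$ with their signs changed. Add to both the same copy of $Q$ before the first event of $y$ and the same copy of $Q'$ after the last one. Then $\eta'$ and $\eta''$ have the word of $\eta$, and $y=\eta'-\eta''$.
\end{proof}

\subsection{Linear Growth}
\begin{proposition}
\label{p:linear}
Let $N$ be an invariant length with $\Omega<\infty$. Then $\beta=\lim b(r)/r$ exists and $\beta/2\le\kappa\le\beta$. If $N$ is a semi-norm, then $b(r)\le\beta r+\Omega$ for all $r\ge1$.
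\end{proposition}
\begin{proof}
Let $\Lambda$ be the tent function of height one on $[0,T/2]$, extended by zero. Since $\Phi(r\Lambda)$ is a peak, $\beta=p(\Lambda)$ exists and $\kappa\le\beta$. The jumps of $\lfloor r\Lambda+1/2\rfloor$ also form a peak $\pi_r$, with $\osc{r\Lambda-S_{\pi_r}}\le1$. So (\ref{eq:two}) gives the last claim.

Let $\eta\in\cE$ have discrepancy $r\ge1$, and take the subword between a minimum and a maximum of $S_\eta$. Up to sign it is a word $P$ with sum $r$ and all partial sums in $[0,r]$. A sequence $y$ with the word $P^k(-P)^k$ is a sum of $k$ sequences with the word $P(-P)$. Hence $N(y)\le2kN(\eta)$ by Lemma~\ref{l:shift}.

Enclose the $2k$ copies of $\pm P$ in disjoint time intervals, and choose a peak $\pi_{kr}$ with $r$ events in each of them. Then $\|y-\pi_{kr}\|_A\le r$, so $b(kr)\le2kN(\eta)+2r\Omega$. Dividing by $k$ and letting $k\to\infty$ gives $N(\eta)\ge\beta r/2$. Thus $\kappa\ge\beta/2$ by Theorem~\ref{th:profile}.
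\end{proof}

The two bounds on $\kappa$ are attained by $\|.\|_A$ and $\|.\|_D$, respectively.

\subsection{The Logarithmic Threshold}
\begin{theorem}
\label{th:log}
Let $N$ be an invariant length with $\Omega<\infty$, and suppose that $\liminf_{r\to\infty}m(r)<c<\infty$. Then every balanced $\eta\in\cE\setminus\{0\}$ satisfies
\[
N(\eta)\le4\Omega+16\,c\,\log_2\|\eta\|_D .
\]
\end{theorem}
\begin{proof}
Fix an integer $h\ge1$. Call a word with letters $\pm1$ an {\it $h$-step} if its sum is $\pm h$ and all earlier partial sums have modulus less than $h$. The sign of the sum is the sign of the step. The word of any event sequence splits into $h$-steps followed by a remainder whose partial sums have modulus less than $h$.

By assumption, for every $n$ there is $\zeta\in\cE$ with $N(\zeta)\le c$ and $\|\zeta\|_A\ge nh$. Its word begins with at least $n$ many $h$-steps. Choosing the signs $\varepsilon_i$ in Lemma~\ref{l:shift} appropriately, we obtain:
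\begin{itemize}
\item[$(*)$] For every $n\ge1$ and either initial sign, there is a concatenation of $2n$ many $h$-steps of alternating signs such that every sequence with this word has length at most $2c$.
\end{itemize}

Let $M(R)$ be the supremum of $N(\eta)$ over balanced $\eta\in\cE$ with $\|\eta\|_A\le R$. By Lemma~\ref{l:chain}, $M(R)\le2\Omega R$. We claim that
\begin{equation}
\label{eq:rec}
M(4h)\le16c+M(2h).
\end{equation}

Let $\eta$ be balanced with $\|\eta\|_A\le4h$. Split it into $h$-steps with signs $\sigma_1,\dots,\sigma_\ell$ and a remainder. If $\ell=0$, then $N(\eta)\le M(2h)$, so let $\ell\ge1$. Choose disjoint closed intervals $I_1<\dots<I_\ell$ in $(0,T)$ such that $I_j$ contains the events of the $j$-th step in its interior and no other event of $\eta$.

The sum of the remainder is a multiple of $h$ of modulus less than $h$, so it is zero. The partial sums of the $\sigma_j$ therefore form a closed walk in $\{-4,\dots,4\}$. Sort the indices $j$ into eight classes, according to the edge that this walk crosses in its $j$-th move. In each class the signs alternate, and the number of indices is even.

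For each non-empty class take a word from $(*)$ with the matching signs. Place its steps in the corresponding intervals $I_j$, at interior points that are not event times of $\eta$. The sum $y$ of these at most eight sequences satisfies $N(y)\le16c$.

On each $I_j$, both $\eta$ and $y$ perform one $h$-step of sign $\sigma_j$. Hence $\eta-y$ is a balanced event sequence, and $S_{\eta-y}$ vanishes at the endpoints of every $I_j$ and between these intervals. Its modulus is at most $2h$ inside them and less than $h$ after $I_\ell$. So $N(\eta)\le N(y)+M(2h)$, which proves (\ref{eq:rec}).

Iteration gives $M(2^k)\le4\Omega+16c(k-1)$ for $k\ge1$. Now take $k=\max\{1,\lceil\log_2\|\eta\|_A\rceil\}$ and use $\|\eta\|_A\le\|\eta\|_D$.
\end{proof}

The proof pays a fixed amount for each dyadic scale. The next theorem, proved in Appendix A, shows that this cost cannot be avoided, even for peaks.

\begin{theorem}
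\label{th:sharp}
There is an invariant length with $\Omega=1$ such that $m(r)=1$ and $b(r)\ge\frac1{12}\log_2r$ for all $r\ge1$.
\end{theorem}

\section{Characterization of SOD as Quasi-Isometry}
\label{s:iso}
We now transfer these results to the sampling operator $\Phi:\cF\to(\cE,d)$.

\begin{theorem}
\label{th:main}
Let $N$ be a length.
\begin{itemize}
\item[i)] $\Phi$ is a coarse embedding if and only if $\Omega<\infty$ and $m(r)\to\infty$.
\item[ii)] $\Phi$ is a quasi-isometry if and only if $\Omega<\infty$ and $\kappa>0$. In this case
\begin{equation}
\label{eq:qi}
\kappa\osc{f-g}-4\Omega\le d(\Phi f,\Phi g)\le\Omega\osc{f-g}+4\Omega ,
\end{equation}
and no factor larger than $\kappa$ is possible on the left, whatever the additive constant.
\item[iii)] If $N$ is a semi-norm, the following are equivalent:
\begin{itemize}
\item[a)] $\Phi$ is a quasi-isometry;
\item[b)] $\Phi$ is a coarse embedding;
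\item[c)] $\Omega<\infty$ and $m(r)>\Omega$ for at least one $r$.
\end{itemize}
Every $r$ as in c) satisfies $r\ge2$ and $\kappa\ge(m(r)-\Omega)/(r-1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $\Phi$ is a coarse embedding. Comparing $f_\eta$ with $0$ and using (\ref{eq:onto}) gives $\Omega\le\rho_2(1)$ and $m(r)\ge\rho_1(r)$. If $\Phi$ is a quasi-isometry, then $\kappa=\lim m(r)/r\ge1/A$. This proves necessity in i) and ii).

Conversely let $\Omega<\infty$. By (\ref{eq:err}), $x=\Phi f-\Phi g$ satisfies $\osc{f-g-S_x}\le4$. So (\ref{eq:one}) and Lemma~\ref{l:chain} give (\ref{eq:qi}), also when $\kappa=0$. If the left inequality holds with a factor $\kappa'$ and some additive constant, then applying it to $\lambda f$ and $0$ gives $p(f)\ge\kappa'\osc f$. Hence $\kappa'\le\kappa$, which completes ii).

For i), (\ref{eq:add}) gives $d(\Phi f,\Phi g)\ge N(\Phi(f-g))-6\Omega$, and (\ref{eq:err}) gives $\|\Phi(f-g)\|_D\ge\osc{f-g}-2$. We may therefore take
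\[
\rho_1(s)=\max\Big\{0,\ \inf_{r\ge s-2}m(r)-6\Omega\Big\}.
\]

In iii), a) implies b), and b) implies c) by i). Under c), (\ref{eq:profile}) yields $0<m(r)-\Omega\le\kappa(r-1)$. This gives the final assertion, and a) follows from ii).
\end{proof}

The inequality in c) must be strict, since $N(x)=\max_t|x(t)|$ has $m(r)=\Omega=1$ for all $r\ge1$. Homogeneity is needed in iii). The length $\sqrt{\|x\|_D}$ satisfies b) but not a), and for $R\ge2$ the length $\min\{\|x\|_D,R\}$ satisfies c) but not b).

\begin{corollary}
\label{c:inv}
Let $N$ be an invariant length with $\Omega<\infty$.
\begin{itemize}
\item[i)] $\Phi$ is a quasi-isometry if and only if $\lim b(r)/r>0$.
\item[ii)] If $\limsup b(r)/\log r=\infty$, then $\Phi$ is a coarse embedding. For no constant $C$ can this hypothesis be replaced by $b(r)\ge C\log r$ for all $r$.
\item[iii)] If $N$ is a semi-norm, then $\Phi$ is a quasi-isometry if and only if a single peak has length greater than $\Omega$.
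\end{itemize}
\end{corollary}
\begin{proof}
Parts i) and iii) follow from Proposition~\ref{p:linear} and Theorem~\ref{th:main}\,ii). If $\Phi$ is not a coarse embedding, then $\liminf m(r)<\infty$, and Theorem~\ref{th:log} gives $b(r)=O(\log r)$. Multiples of the length in Theorem~\ref{th:sharp} prove the second claim of ii).
\end{proof}

Invariance cannot be omitted. The semi-norm $N(x)=\sup_t|S_x(t)+S_x(T-t)|$ has $\Omega\le2$ and is at least $r$ on every peak $\pi_r$. However, a balanced $\eta$ with $\eta(T-t)=\eta(t)$ satisfies $S_\eta(t)+S_\eta(T-t)=\eta(t)$. So $N(\eta)\le1$ for sequences of arbitrarily large discrepancy.

Finally we allow the input norm to vary. Two semi-norms are equivalent if each is bounded by a constant multiple of the other.

\begin{theorem}
\label{th:input}
Let $N$ be a semi-norm and let $q$ be any semi-norm on $\cF$. For $\Phi:(\cF,q)\to(\cE,d)$ the following are equivalent: a) $\Phi$ is a quasi-isometry; b) $\Phi$ is a coarse embedding; c) $\Omega<\infty$ and $q$ is equivalent to $p$.

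If these conditions hold and $N$ is invariant, then $q$ is equivalent to one of $0$, $f\mapsto|f(T)|$ and $\|.\|_\infty$.
\end{theorem}
\begin{proof}
If $\Omega<\infty$, then (\ref{eq:err}) and (\ref{eq:two}) give
\begin{equation}
\label{eq:rough}
|d(\Phi f,\Phi g)-p(f-g)|\le4\Omega .
\end{equation}
So c) implies a), which implies b).

Assume b). Since $\Phi f=0$ for $\|f\|_\infty<1$, the semi-norm $q$ is bounded on that ball. Hence $q\le C\osc{.}$ for some $C$, and (\ref{eq:onto}) gives $\Omega\le\rho_2(C)$. By (\ref{eq:rough}),
\[
\rho_1(q(f))-4\Omega\le p(f)\le\rho_2(q(f))+4\Omega .
\]
Each of $p$ and $q$ is thus bounded on the unit ball of the other, and homogeneity gives c).

Let $N$ be invariant. If $\kappa>0$, then $p$ is equivalent to $\|.\|_\infty$. If $\kappa=0$, then $m\le\Omega$ by (\ref{eq:profile}), and Theorem~\ref{th:log} applies. When $f(T)=0$, the sequence $\Phi(\lambda f)$ becomes balanced after appending at most one event. So $N(\Phi(\lambda f))=O(\log\lambda)$ and $p(f)=0$. For general $f$ it follows that $p(f)=|f(T)|\,p(g)$, where $g(t)=t/T$.
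\end{proof}

All three cases occur, namely for $N=0$, $N(x)=|S_x(T)|$ and $N=\|.\|_D$.

Let us return to the examples. The Alexiewicz norm is certified by a sequence of four events, because $b(2)=2>1=\Omega$. The semi-norms of Section~\ref{ss:weights} make SOD a quasi-isometry, and some of them violate (M2). So the necessity of (M2) asserted for semi-norms in \cite[Corollary 6.1]{Mo18} does not hold. The van Rossum metric does not make SOD a coarse embedding on any interval $[0,T]$, so its failure is not confined to the limit $T\to\infty$ considered in \cite{Mo18}.

\section{Conclusion}
For semi-norms, coarse embedding and quasi-isometry of SOD are the same property, and a strict inequality at one scale certifies it. For reparametrization invariant lengths with $\Omega<\infty$, peaks decide quasi-isometry, and the logarithm is the exact order beyond which their growth forces a coarse embedding. For invariant semi-norms the input geometry is determined as well. Apart from two degenerate cases it is that of the uniform norm, and the event metric is then that of Weyl's discrepancy up to quasi-isometry. Leaky samplers and time dependent thresholds have not been treated here.

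\section*{Appendix A: Proof of Theorem~\ref{th:sharp}}
We build an infinite word that cannot make progress without first oscillating far more often than in its entire past. Its prefixes will have length one. We then show that a sum of prefixes needs a further summand for each of a geometric sequence of scales in order to cancel these oscillations.

\paragraph{The word.}
Define operations that extend a finite word. $\mathsf U_0$ appends $+1$ and $\mathsf D_0$ appends $-1$. Applied to a word with $n$ letters, $\mathsf B_j$ performs the pair of operations $\mathsf U_j,\mathsf D_j$ exactly $n^2+2$ times. Recursively,
\[
\mathsf U_{j+1}\mbox{ performs }\mathsf U_j,\mathsf B_j,\mathsf U_j,\qquad
\mathsf D_{j+1}\mbox{ performs }\mathsf D_j,\mathsf B_j,\mathsf D_j .
\]
The letters appended by one application of $\mathsf U_j$ or $\mathsf D_j$ form a {\it piece of order $j$}. By induction its sum is $2^j$ or $-2^j$, respectively, and its partial sums lie between $0$ and that value.

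The words obtained by applying $\mathsf U_0,\mathsf U_1,\dots$ to the empty word extend one another. Let $w$ be their limit, and put $W(n)=w_1+\dots+w_n$ with $W(0)=0$. The walk $W$ is unbounded, and for each $j$ the word $w$ is a concatenation of pieces of order $j$. We need the following property.
\begin{itemize}
\item[(W)] Let $h=2^j$, $0\le u\le v$ and $|W(v)-W(u)|>4h$. Then there are integers $u<n=n_0<n_1<\dots<n_{2K}\le v$ with $n\ge h$, $K=n^2+2$ and $W(n_{\nu+1})-W(n_\nu)=(-1)^\nu h$ for $0\le\nu<2K$.
\end{itemize}
Indeed, $W$ varies by at most $2h$ on a piece of order $j+1$. The letters $u+1,\dots,v$ therefore meet at least three such pieces and contain one of them entirely. That piece starts with a piece of order $j$, which has at least $h$ letters. The application of $\mathsf B_j$ that follows supplies the $n_\nu$.

\paragraph{The length.}
Take as generators all alternating sequences and all sequences $\pm\zeta$ such that the word of $\zeta$ is a prefix of $w$. Let $N(x)$ be the least number of generators with sum $x$. It is finite on $G$, since single events are alternating. The set of generators is symmetric and is preserved by reparametrization. So $N$ is an invariant length with $\Omega=1$. Since $W$ is unbounded and has unit steps, every discrepancy $r\ge1$ is attained by a prefix. Hence $m(r)=1$.

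\paragraph{Sorting the summands.}
Let $L=b(r)\ge1$ and write
\[
\pi_r=\sum_{i=1}^{\ell}\sigma_i\zeta_i+e .
\]
Here $\ell\le L$, $\sigma_i=\pm1$, the word of each $\zeta_i$ is a prefix of $w$, and $e$ is a sum of at most $L$ alternating sequences. In particular $\|S_e\|_\infty\le L$. Let $\varphi_i(t)$ count the events of $\zeta_i$ up to and including time $t$, so that $S_{\zeta_i}=W(\varphi_i)$.

At each time arrange the $\varphi_i$ as $\psi_1\ge\dots\ge\psi_\ell$, breaking ties by index, and put $\psi_{\ell+1}=0$. Each $\psi_k$ starts at $0$, is non-decreasing, and has only jumps of size one, because this holds for all $\varphi_i$. Let $s_k(t)$ be the sum of the signs $\sigma_i$ of the first $k$ summands in this order, and put $\Delta_k=W(\psi_k)-W(\psi_{k+1})$. Summation by parts gives
\begin{equation}
\label{eq:abel}
S_{\pi_r}=\sum_{k=1}^{\ell}s_k\Delta_k+S_e .
\end{equation}
Let $h_0$ be the power of two with $L\le h_0<2L$, and put $h_k=64^kh_0$. We claim that
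\begin{equation}
\label{eq:claim}
|s_k(t)\Delta_k(t)|\le4\,|s_k(t)|\,h_k\qquad\mbox{for all }t\mbox{ and }1\le k\le\ell .
\end{equation}

\paragraph{Proof of (\ref{eq:claim}).}
Suppose not. Let $k$ be the least index for which the claim fails, and let it fail at time $t^*$. Then $s=s_k(t^*)\ne0$ and $|\Delta_k(t^*)|>4h_k$. Apply (W) with $h=h_k$, $u=\psi_{k+1}(t^*)$ and $v=\psi_k(t^*)$. Since $\psi_k$ skips no integer, there are times $\tau_0<\dots<\tau_{2K}\le t^*$ with $\psi_k(\tau_\nu)=n_\nu$.

On $J=[\tau_0,t^*]$ we have $\psi_{k+1}<n\le\psi_k$. So the set $I=\{i\mid\varphi_i(t)\ge n\}$ has exactly $k$ elements for each $t\in J$. As it can only grow with $t$, it is constant on $J$, and therefore $s_k=s$ on $J$. Summing by parts over the first $k$ summands only, we obtain on $J$
\[
S_{\pi_r}=s\,W(\psi_k)+Y+Z,\qquad
Y=\sum_{i<k}s_i\Delta_i+S_e,\qquad
Z=\sum_{i\notin I}\sigma_iW(\varphi_i).
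\]

For $i<k$ we have $|s_i|\le|s|+k-i\le(1+k-i)|s|$ on $J$. By the minimality of $k$, and because $L\le h_k/64$,
\[
|Y|\le|s|\,h_k\Big(4\sum_{a\ge1}\frac{1+a}{64^a}+\frac1{64}\Big)
=|s|\,h_k\Big(\frac{508}{3969}+\frac1{64}\Big)<\frac{|s|\,h_k}{4}.
\]

The functions $\varphi_i$ with $i\notin I$ stay below $n$ on $J$. Since $L\le h_k\le n$, the right-continuous step function $Z$ has at most $Ln\le n^2$ jumps there. At least two of the $K=n^2+2$ intervals $(\tau_{2\nu},\tau_{2\nu+2}]$ thus contain no jump, and $Z$ is constant on their closures.

On each of these two closed intervals, $sW(\psi_k)$ changes first by $sh_k$ and then by $-sh_k$, while any two values of $Y$ differ by less than $|s|h_k/2$. So $S_{\pi_r}$ both rises and falls in each of them. In particular a fall precedes a rise, which is impossible for a peak. This proves (\ref{eq:claim}).

\paragraph{The lower bound.}
We have $|s_k|\le L$ and $h_0<2L$. So (\ref{eq:abel}) and (\ref{eq:claim}) give
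\[
r=\max S_{\pi_r}\le L+8L^2\sum_{k=1}^{L}64^k\le10\,L^2\,64^L\le2^{12L}.
\]
Hence $b(r)=L\ge\frac1{12}\log_2r$. \hfill$\Box$

\end{document}
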